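\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.57cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Information in the Roughness Signature Function\\ of Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The roughness signature function of Christensen (2024) turns $n$ increments of a path into a curve of roughness estimates, one for each power $p$. This paper determines how much the curve says about the Hurst index when the path is a fractional Brownian motion with $H<1/2$ and the curve is tabulated to $D$ decimals, with randomized rounding. The answer changes when $D$ is about $n$. If $\log n\le D\le n^{1-\varepsilon}$, the whole table has asymptotically the same Fisher information as its single entry at $p=2$. The asymptotic variance of that entry is then a local minimax lower bound for every estimator computed from the table. If $D\ge n(\log n)^7$, then with probability tending to one the table determines all increments, up to a common factor, time reversal and a negligible error. It then has asymptotically the information of the full sample with unknown scale. The ratio of the two limits is asymptotic to $2(\log2)^2H$ as $H\to0$. We also treat signature functions at any fixed number of lags.
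\end{abstract}

\noindent\textbf{Keywords}: Rough volatility, Power variation, Fractional Brownian motion, Fisher information, Minimax lower bound, Asymptotic sufficiency.

\section{Introduction}

In this paper, we ask how far estimation of roughness from the roughness signature function can be improved. The function was introduced by Christensen (2024), following the activity signature of Todorov and Tauchen (2010). For each power $p$, it compares the $p$-variations of a path at two sampling frequencies. Its value at $p=2$ is a classical change-of-frequency estimator of the Hurst index $H$. For a continuous rough process, every other point of the curve estimates $H$ as well, and Christensen forms a point estimate by averaging the curve over a range of powers. One may hope that a better use of the curve would come close to the efficiency of maximum likelihood.

We settle this for fractional Brownian motion with $H<1/2$. The answer depends on how accurately the curve is recorded. With $n$ observations and at most $n^{1-\varepsilon}$ decimals, no function of the curve, however irregular, improves on $p=2$ in the local asymptotic minimax sense. With $n(\log n)^7$ decimals, the increments can be recovered from the curve up to scale and time reversal, and asymptotically no information is lost. The curve thus contains the whole sample, but all information about $H$ beyond that at $p=2$ lies around the $n$'th decimal.

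The loss is largest for very rough processes, such as those proposed for volatility by Gatheral et al.\ (2018). As $H\to0$, the fraction of the information that is available below the threshold is about $0.96H$.

Several papers are closely related to ours. Estimators based on quadratic variations go back to Istas and Lang (1997) and Kent and Wood (1997), and Corcuera et al.\ (2013) extend them to Brownian semi-stationary processes. Bibinger and Sonntag (2023) show that the estimator at $p=2$ is robust to jumps when the process is rough. The closest earlier result is that of Coeurjolly (2001), who shows that $p=2$ minimizes the asymptotic variance among estimators based on a single power. The underlying Hermite expansion also handles smooth combinations of finitely many powers. Arguments of this kind cannot handle arbitrary functions of the curve, and our second result shows that the conclusion is false for them. The information bound for the full sample is due to Cohen, Gamboa, Lacaux and Loubes (2013) and, at high frequency, to Brouste and Fukasawa (2018). We know of no earlier information bound for the signature function itself.

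The paper is also related to work on the information in a sum of independent terms, such as Clarke and Ghosh (1995) and Johnson and Barron (2004), where the dimension is fixed. Here the sum has dimension almost $n$. We start from integration by parts, used for total variation bounds as in Bally and Caramellino (2016), and from the matrix concentration argument for randomly sampled polynomials of Cohen, Davenport and Leviatan (2013). The resulting estimate is far too weak at large scales, and our main step is an induction over scales that improves it. The reconstruction result uses the $\bar\partial$-correction familiar from H\"ormander (1967).

Section \ref{sec:info} describes the model and defines two levels of information. Section \ref{sec:table} defines the tabulated signature function and states the results, and Section \ref{sec:concl} gives some closing remarks. All proofs are in Appendix \ref{app}.

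\section{The Information about Roughness}\label{sec:info}

\subsection{Setup}

We observe a process at the times $0,1/n,\dots,1$. Write $X_0,\dots,X_n$ for the observations and $\xi_i=X_i-X_{i-1}$ for the increments. The power variation and the roughness signature function at lag $\nu$ are
\begin{equation}
V_\nu(p)=\sum_{i=\nu}^n|X_i-X_{i-\nu}|^p,\qquad
\hat H_\nu(p)=\frac{\log V_\nu(p)-\log V_1(p)}{p\log\nu},\qquad p>0 .
\end{equation}
Christensen (2024) mainly uses $\nu=2$. We fix $k\ge2$ and allow all the lags $\nu=2,\dots,k$.

\subsection{Assumptions}

\begin{assumption}\label{ass}
The observed process is $\sigma B^H$, where $B^H$ is a fractional Brownian motion and both $H\in(0,1/2)$ and $\sigma>0$ are unknown.
\end{assumption}

A minimax lower bound in this model also holds in any larger model. The signature function is invariant under scaling, so we may take $X_i=B_i^H$. Then $\E\xi_i\xi_{i+j}=(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm{i}j\lambda}f(\lambda)\,d\lambda$, where
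\begin{equation}\label{eq:f}
f(\lambda)=c_H|1-e^{\mathrm{i}\lambda}|^2\sum_{m\in\mathbb Z}|\lambda+2\pi m|^{-1-2H},\qquad c_H=\Gamma(2H+1)\sin(\pi H).
\end{equation}
Locally uniformly in $H$, we have $f(\lambda)\asymp|\lambda|^{1-2H}$, and $\dot\ell:=\partial_H\log f$ is $O(1+|\log|\lambda||)$.

\subsection{Two Levels of Information}

Let $\mathbb L$ be the space of even, real, square-integrable functions on $[-\pi,\pi]$, with inner product $\langle g,g'\rangle=(4\pi)^{-1}\int gg'$. When the scale is unknown, the information about $H$ per observation in the full sample is
\begin{equation}
I_\infty(H)=\min_{c\in\R}\|\dot\ell-c\|^2 .
\end{equation}

The second level is that of the quadratic variations. For $\nu=2,\dots,k$, put
\[
a_\nu(\lambda)=\nu^{-2H}\Big|\sum_{j=0}^{\nu-1}e^{\mathrm{i}j\lambda}\Big|^2-1,\qquad g_\nu=\frac{a_\nu f}{\log\nu}.
\]
The identity $\E(X_\nu-X_0)^2=\nu^{2H}$ and its derivative in $H$ give
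\begin{equation}\label{eq:gnu}
\langle g_\nu,1\rangle=0,\qquad\langle g_\nu,\dot\ell\rangle=1 .
\end{equation}
The vector $\sqrt n(\hat H_\nu(2)-H)_{\nu=2}^k$ is asymptotically normal with covariance matrix $\Omega=(\langle g_\nu,g_{\nu'}\rangle)$. The best weighted average of its entries therefore has asymptotic variance $1/I_k(H)$, where
\begin{equation}
I_k(H)=\one^\top\Omega^{-1}\one
\end{equation}
and $\one$ is a vector of ones. In particular, $1/I_2(H)$ is the asymptotic variance of $\hat H_2(2)$.

\section{The Tabulated Signature Function}\label{sec:table}

\subsection{Definition}

Let $D=D_n$ be a positive integer. We record the curves to $D$ decimals at every power that has at most $D$ decimals and is at most $10^D$. This gives the \emph{table}
\begin{equation}
\T=\Big(\big\lfloor10^D\hat H_\nu(m10^{-D})+U\big\rfloor:\ 2\le\nu\le k,\ 1\le m\le10^{2D}\Big).
\end{equation}
Here $U$ is a single uniform variable on $[0,1)$, independent of the data. It makes the rounding unbiased and spares us a study of values close to a rounding boundary.

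The table takes countably many values, and its law depends only on $H$. Its score and Fisher information are
\[
s_n=\partial_H\log\PP_H(\T=t)\big|_{t=\T},\qquad\mathcal I_n(H)=\E_H s_n^2 .
\]

\subsection{Asymptotic Results}

Our main result shows that the table carries one of the two levels of information, depending on the number of decimals.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, and fix $k\ge2$ and $\varepsilon\in(0,1)$. As $n\to\infty$:
\begin{enumerate}
\item If $D_n\le n^{1-\varepsilon}$, then $\limsup\mathcal I_n(H)/n\le I_k(H)$. If also $D_n\ge\log n$, then $\mathcal I_n(H)/n\to I_k(H)$ and
\[
\frac{s_n}{\sqrt n}=\sum_{\nu=2}^k(\Omega^{-1}\one)_\nu\,\sqrt n\big(\hat H_\nu(2)-H\big)+o_{\PP}(1).
\]
\item If $D_n\ge n(\log n)^7$, then $\mathcal I_n(H)/n\to I_\infty(H)$.
\end{enumerate}
\end{theorem}

The second part follows from a reconstruction result, which uses only the lag $\nu=2$ and the powers $p\in[1,2]$.

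\begin{theorem}\label{thm:rec}
Suppose that Assumption \ref{ass} holds and that $D_n\ge n(\log n)^7$. There are a constant $c>0$ and a function $\hat\xi=\hat\xi(\T)\in\R^n$, not depending on $H$, with the following property. With probability tending to one, some real multiple of $\hat\xi$ is within $e^{-c(\log n)^2}$, in every coordinate, of $(\xi_1,\dots,\xi_n)$ or of $(\xi_n,\dots,\xi_1)$.
\end{theorem}

The first part gives a lower bound that requires no regularity of the estimator.

\begin{corollary}\label{cor:minimax}
Suppose that Assumption \ref{ass} holds and that $D_n\le n^{1-\varepsilon}$. For every sequence of estimators $\tilde H_n=\tilde H_n(\T)$,
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\sup_{|H'-H|<\delta}n\,\E_{H'}(\tilde H_n-H')^2\ge\frac1{I_k(H)} .
\]
\end{corollary}

Finally, we compare the two levels for very rough processes.

\begin{proposition}\label{prop:small}
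For fixed $k$, as $H\downarrow0$,
\[
HI_\infty(H)\to1,\qquad I_k(H)\to4\sum_{\nu=1}^k\Big(\log\nu-\frac{\log k!}{k}\Big)^2 .
\]
In particular, $I_2(H)/I_\infty(H)\sim2(\log2)^2H$.
\end{proposition}

\subsection{Discussion}

Corollary \ref{cor:minimax} covers Christensen's averaged estimator when it is computed from the table. It also covers data-driven weights or powers, and any learning algorithm that takes the table as input. For $k=2$, none of these can improve on the asymptotic variance of $\hat H_2(2)$. The corollary does not affect the use of the curve's shape for recognizing jumps.

The idea behind the lower bound is as follows. The information that the quadratic variations miss lies in correlations between observations more than $k$ steps apart. Two such observations never enter the same term of a power variation, so they change the power variations additively. With $n^{1-\varepsilon}$ decimals, the remaining observations can conceal each of the two changes, up to $O(n^{-1/2})$ in total variation. Their interaction is then $O(n^{-1})$, which is too small to matter. The concealment requires more observations than decimals.

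\section{Conclusion}\label{sec:concl}

For rough fractional Brownian motion, we have found the asymptotic Fisher information of the tabulated signature function on both sides of a threshold at $n^{1+o(1)}$ decimals. Below the threshold, additional powers add nothing to $p=2$, and better estimates must come from additional lags or from other statistics. Above it, the curve encodes the sample.

We have not treated the window between $n^{1-o(1)}$ and $n(\log n)^7$ decimals, a number of lags that grows with $n$, or stochastic volatility. The corresponding question for pure-jump processes is also left open.

{\small
\begin{thebibliography}{99}
\bibitem{BC} Bally, V. and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.
\bibitem{BS} Bibinger, M. and M. Sonntag (2023). Testing for jumps in processes with integral fractional part and jump-robust inference on the Hurst exponent. arXiv:2305.01751.
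\bibitem{BCR} Bochnak, J., M. Coste and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\bibitem{BF} Brouste, A. and M. Fukasawa (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Ann. Statist.} 46, 2045--2061.
\bibitem{Ch} Christensen, P. (2024). Roughness signature functions. arXiv:2401.02819.
\bibitem{CG} Clarke, B. and J. K. Ghosh (1995). Posterior convergence given the mean. \emph{Ann. Statist.} 23, 2116--2144.
\bibitem{Co} Coeurjolly, J.-F. (2001). Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths. \emph{Stat. Inference Stoch. Process.} 4, 199--227.
\bibitem{CDL} Cohen, A., M. A. Davenport and D. Leviatan (2013). On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 819--834.
\bibitem{CGLL} Cohen, S., F. Gamboa, C. Lacaux and J.-M. Loubes (2013). LAN property for some fractional type Brownian motion. \emph{ALEA} 10, 91--106.
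\bibitem{CHPP} Corcuera, J. M., E. Hedevang, M. S. Pakkanen and M. Podolskij (2013). Asymptotic theory for Brownian semi-stationary processes with application to turbulence. \emph{Stochastic Process. Appl.} 123, 2552--2574.
\bibitem{GJR} Gatheral, J., T. Jaisson and M. Rosenbaum (2018). Volatility is rough. \emph{Quant. Finance} 18, 933--949.
\bibitem{GL} Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{Ho} H\"ormander, L. (1967). Generators for some rings of analytic functions. \emph{Bull. Amer. Math. Soc.} 73, 943--949.
\bibitem{IL} Istas, J. and G. Lang (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 407--436.
\bibitem{KW} Kent, J. T. and A. T. A. Wood (1997). Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. \emph{J. R. Stat. Soc. B} 59, 679--699.
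\bibitem{MNT} M\'at\'e, A., P. Nevai and V. Totik (1991). Szeg\H{o}'s extremum problem on the unit circle. \emph{Ann. of Math.} 134, 433--453.
\bibitem{St} Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\bibitem{TT} Todorov, V. and G. Tauchen (2010). Activity signature functions for high-frequency data analysis. \emph{J. Econometrics} 154, 125--138.
\bibitem{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\end{thebibliography}}

\appendix
\section{Proofs of the asymptotic results}\label{app}

Throughout, $n$ is large, $L=\lceil\log n\rceil$, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line. We write $\mathsf P$ for conditional expectation given $\T$.

By \eqref{eq:f}, there is $\tau>0$ with $f\ge2\tau^2|1-e^{\mathrm{i}\lambda}|^2$. The table depends only on the increments and $U$, so we may assume that
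\begin{equation}\label{eq:dec}
X_l=\mu_l+\tau N_l,\qquad l=0,\dots,n .
\end{equation}
Here the $N_l$ are independent standard normal variables, and $\mu$ is an independent centered Gaussian sequence whose increments are stationary with spectral density $f-\tau^2|1-e^{\mathrm{i}\lambda}|^2$.

\subsection{Scores}

Let $B(b)$ be the $n\times n$ Toeplitz matrix with entries $(2\pi)^{-1}\int e^{\mathrm{i}(i-j)\lambda}b(\lambda)\,d\lambda$, and put $\Sigma=B(f)$. For $g\in\mathbb L$ and an even trigonometric polynomial $a$, define
\[
\Delta(g)=\frac{\xi^\top\Sigma^{-1}B(gf)\Sigma^{-1}\xi-\tr(\Sigma^{-1}B(gf))}{2\sqrt n},\qquad
Q(a)=\frac{\xi^\top B(a)\xi-\tr(B(a)\Sigma)}{\sqrt n}.
\]
The score of $\xi$ for a perturbation of $f$ in the direction $gf$ is $\sqrt n\Delta(g)$. Also, $\Delta(1)$ is a function of $\xi^\top\Sigma^{-1}\xi$, which is independent of the direction of $\xi$. Hence
\begin{equation}\label{eq:score}
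s_n=\sqrt n\,\mathsf P\Delta(\dot\ell),\qquad\mathsf P\Delta(1)=0 .
\end{equation}

\begin{lemma}\label{lem:toep}
We have $\E\Delta(g)^2\le C\|g\|^2$, locally uniformly in $H$. Moreover, $\E\Delta(g)^2\to\|g\|^2$ and $\E(\Delta(2af)-Q(a))^2\to0$.
\end{lemma}

\begin{proof}
Let $\mathcal K_n(\lambda)$ be the supremum of $|P(e^{\mathrm{i}\lambda})|^2$ over polynomials $P$ of degree less than $n$ with $(2\pi)^{-1}\int|P|^2f=1$. The matrix $\Sigma^{-1/2}B(gf)\Sigma^{-1/2}$ represents multiplication by $g$ on $L^2(f\,d\lambda/2\pi)$, compressed to these polynomials. Bounding its Hilbert--Schmidt norm gives
\[
\E\Delta(g)^2\le\frac1{4\pi}\int g^2\,\frac{f\mathcal K_n}{n}.
\]

We claim that $f\mathcal K_n\le Cn$. By reflecting zeros, we may assume that $P$ has none in the open unit disc. Put $\Phi(z)=P(z)(1-z)^{1/2-H}$ and $\rho=1-1/n$. For $|z|=1\le|w|$ we have $|\rho z-w|^2\ge\rho|z-w|^2$. Therefore $|\Phi(z)|^2\le\rho^{-n}|\Phi(\rho z)|^2$, which is at most $Cn$ times the squared Hardy norm of $\Phi$. This proves the claim.

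M\'at\'e, Nevai and Totik (1991) prove that $f\mathcal K_n/n\to1$ almost everywhere whenever $\log f$ is integrable. Hence $\limsup\E\Delta(g)^2\le\|g\|^2$. Since $B(a)$ is banded and the covariances of $\xi$ are summable,
\[
\E Q(a)^2=\tfrac2n\tr\big((B(a)\Sigma)^2\big)\to\|2af\|^2,\qquad
\E\Delta(g)Q(a)=\tfrac1n\tr\big(B(a)B(gf)\big)\to\langle g,2af\rangle .
\]
The last assertion follows by expanding the square. It implies the second, because the functions $2af$ are dense in $\mathbb L$.
\end{proof}

The variables $\Delta(g)$ are centered Gaussian quadratic forms with bounded variance, so they are bounded in $L^4$. We use two consequences. First, if $\mathsf P\Delta(g)\to0$ in $L^1$, then the same holds in $L^2$. Second, if $\Delta(g)$ is within $o_{\PP}(1)$ of a function of $\T$, then truncation shows that $\mathsf P\Delta(g)-\Delta(g)\to0$ in $L^2$.

\begin{lemma}\label{lem:null}
Put $\psi_j=2\cos(j\lambda)|1-e^{\mathrm{i}\lambda}|^2/f$. Every element of $\mathbb L$ that is orthogonal to $f,g_2,\dots,g_k$ lies in the closed span of $\{\psi_j:j>k\}$.
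\end{lemma}

\begin{proof}
Suppose that $g\perp\psi_j$ for all $j>k$. Then $P=g|1-e^{\mathrm{i}\lambda}|^2/f$ is an even trigonometric polynomial of degree at most $k$. Since $g$ is square-integrable, $P(0)=0$. Thus $g=af$ with $a$ even and of degree at most $k-1$, so $g$ lies in the span of $f,g_2,\dots,g_k$. Now take orthogonal complements.
\end{proof}

\subsection{Concealing a change in one observation}

Fix $\Lambda\ge1$ and put
\[
d=\lceil n^{1-\varepsilon/2}\rceil,\qquad K=n^{1-\varepsilon/3},\qquad\alpha=\sqrt{K/n},\qquad r_0=\lceil6/\varepsilon\rceil .
\]
Then $\alpha^{r_0}\le1/n$ and $K^{1/r_0}\le1/\alpha$.

Write $t(y)=\Lambda^{-1}\log|y|$, and say that $y$ is \emph{in range} if $|t(y)|<1$. Let $E=\R^{k\times d}$. Let $\phi_\nu(y)\in E$ have $\nu$'th row $(t(y),t(y)^2,\dots,t(y)^d)$ and zeros elsewhere. Define a statistic $S$ with two parts:
\begin{itemize}
\item for each $\nu\le k$, the multiset of those values $|X_i-X_{i-\nu}|$ that are not in range;
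\item the sum of $\phi_\nu(X_i-X_{i-\nu})$ over all $\nu\le k$ and all differences that are in range.
\end{itemize}
We shall see that $S$ and $U$ determine the table with probability tending to one.

The \emph{window} of a site $l\in[k,n-k]$ is $[l-k,l+k]$. Put $y^l=(X_l-X_{l+s})_{1\le|s|\le k}$. Call $l$ \emph{regular} if $|\mu_{l+s}-\mu_l|\le1$ for all $|s|\le k$. By ergodicity, there is $c_0>0$ such that the following event has probability tending to one: there are at least $c_0n$ regular sites with disjoint windows.

For the rest of this subsection, we condition on a sequence $\mu$ in this event and fix such a family of sites. The $X_l$ are then independent. For regular $l$, the vector $y^l$ has a Gaussian density $\pi_l$ with bounded mean and a fixed nonsingular covariance matrix. All constants depend only on $k,\tau,\Lambda,\varepsilon$ and $c_0$.

A \emph{reservoir} is a random pair $\mathsf R=(O,M)$, where $O$ takes values in a Euclidean space and $M\in E$. The sum of two independent reservoirs is $((O_1,O_2),M_1+M_2)$. A \emph{test function} is a measurable function $F(o,m)$ with $|F|\le1$ that is smooth in $m$ with bounded derivatives. For $e\in E$, put
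\[
\|e\|_{\mathsf R}=\sup_F|\E\,\partial_eF(O,M)| .
\]
Here and below, $F$ is differentiated in its second argument.

A set $\mathcal R$ of sites from our family defines a reservoir. Call $l$ \emph{active} if all coordinates of $y^l$ are in range, and put
\[
M=\sum_{l\in\mathcal R\text{ active}}\phi(y^l),\qquad\phi(y)=\sum_{1\le|s|\le k}\phi_{|s|}(y_s).
\]
Let $O$ record which sites are active, and all observations in the windows except those at the active sites. Disjoint sets give independent reservoirs. The observations at the active sites enter $S$ only through $M$, and they do so additively.

For $j=0,\dots,r_0$, put
\[
h_j=K^{j/r_0-1},\qquad J_j=[e^{-\Lambda_j},e^{\Lambda_j}],\qquad\Lambda_j=\frac\Lambda2-\frac{j\Lambda}{4r_0},
\]
and write $J_*=J_{r_0}$. For $z\in L^2(J_0;\R^k)$, extended by zero, define
\[
[z]=\sum_{\nu=1}^k\int z_\nu(y)\phi_\nu'(y)\,dy\in E,\qquad
|z|_h^2=\frac1n\int_\R\big(h^{-1}\vee(|\omega|\wedge K)\big)^2|\hat z(\omega)|^2\,d\omega .
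\]
Let $e_\nu$ be the unit vectors of $\R^k$, and read $1_{(y,y']}$ as $-1_{(y',y]}$ when $y'<y$. Then $[e_\nu1_{(y,y']}]=\phi_\nu(y')-\phi_\nu(y)$. We say that $\mathsf R$ has \emph{level} $j$ if
\[
\|[z]\|_{\mathsf R}\le C|z|_{h_j}\qquad\text{for all $z$ supported in $J_j$.}
\]
Our aim is to build reservoirs of level $r_0$. We begin with a lemma that controls higher derivatives.

\begin{lemma}\label{lem:tensor}
Let $\mathcal H$ be a separable Hilbert space and $z\mapsto[z]$ a bounded linear map from $\mathcal H$ to $E$, extended to tensors.
\begin{enumerate}
\item Let $(O,M)$ be the sum of $r$ independent reservoirs, each satisfying $\|[z]\|_{\mathsf R}\le\|z\|_{\mathcal H}$. Then $|\E\nabla^rF(O,M)[A]|\le2^r\|A\|$ for every test function $F$ and every $A$ in the Hilbert tensor power $\mathcal H^{\otimes r}$.
\item Let $\zeta$ be an $\mathcal H$-valued function with $\|\zeta\|\le a$ everywhere and $\|\int v\zeta\|\le b\|v\|_{L^2}$ for all $v$. Then $\|\int v\,\zeta^{\otimes r}\|\le a^{r-1}b\|v\|_{L^2}$.
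\end{enumerate}
\end{lemma}

\begin{proof}
Add independent $N(0,\delta^2I)$ vectors to the summands of $M$. This preserves the hypothesis, and we let $\delta\to0$ at the end. The $i$'th summand now has a smooth conditional density $p_i(m\mid o)$. The hypothesis says that $\mathcal D_iz=\partial_{[z]}p_i$ defines a contraction from $\mathcal H$ into $L^1(\PP(O_i\in do)\,dm)$. With independent standard normal variables $\gamma_b$,
\[
\int\Big(\sum_b(\mathcal D_iz_b)^2\Big)^{1/2}
=\sqrt{\frac\pi2}\;\E_\gamma\int\Big|\mathcal D_i\sum_b\gamma_bz_b\Big|
\le2\Big(\sum_b\|z_b\|^2\Big)^{1/2}.
\]
Integrating by parts once in each summand bounds $|\E\nabla^rF[A]|$ by the $L^1$ norm of $(\mathcal D_1\otimes\dots\otimes\mathcal D_r)A$. Applying the display to one factor at a time proves the first part.

For the second part, the operator $v\mapsto\int v\zeta$ extends with the same norm to Hilbert-valued $v$. Apply the extension to $v\,\zeta^{\otimes(r-1)}$.
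\end{proof}

Polynomials oscillate too quickly near the ends of an interval for our purposes. We remove this effect with the weight $W(t)=(1-t^{2L})_+^d$. It satisfies $W\ge1/2$ on $[-1/2,1/2]$, and $|W'|\le K$.

\begin{lemma}\label{lem:poly}
Let $q=WP$, where $P$ is a polynomial of degree less than $d$. Then
\[
\|q'\|_2\le K\|q\|_2,\qquad\|q\|_\infty^2\le2K\|q\|_2^2,\qquad\|q'\|_\infty^2\le2K^3\|q\|_2^2 .
\]
\end{lemma}

\begin{proof}
On $[-1,1]$, $q$ is a polynomial of degree at most $3Ld$. Expansion in Legendre polynomials gives, for $i=1,2$,
\[
\int_{-1}^1(1-t^2)^i|q^{(i)}|^2\le(3Ld+2)^{2i}\|q\|_2^2 .
\]
This controls the region where $1-t^2\ge1/(100L)$. On the rest of $[-1,1]$ we have $1-t^{2L}\le1/100$, so $W$, $W'$ and $W''$ are at most $n^C100^{-d}$ in absolute value. By the inequalities of Chebyshev and Markov, $P$, $P'$ and $P''$ are bounded on $[-1,1]$ by $n^C4^d\|P\|_{L^2[-1/2,1/2]}\le2n^C4^d\|q\|_2$. Since $K/d$ grows like a power of $n$, we obtain $\|q^{(i)}\|_2\le K^i\|q\|_2$ for $i=1,2$. Finally, apply $\|u\|_\infty^2\le2\|u\|_2\|u'\|_2$ to $u=q$ and $u=q'$.
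\end{proof}

We can now start the induction.

\begin{lemma}\label{lem:base}
Let $(O,M)$ be the reservoir of a set $\mathcal R$ of at least $cn$ sites. Using independent randomization, one can change $M$ on an event of probability at most $n^{-2}$ so that the reservoir has level $0$.
\end{lemma}

\begin{proof}
The dual of $E$ consists of $k$-tuples $P=(P_\nu)$ of polynomials of degree at most $d$ without constant term. Give it the norm $\|P\|^2=\sum_\nu\|q_\nu\|_2^2$, where $q_\nu=WP_\nu'$, and use this inner product to identify it with $E$. Since $W\ge1/2$ on $t(J_0)$, we have $\|[z]\|\le C\|z\|_2$.

Let $\partial$ denote differentiation in $y$ along $(1,\dots,1)$. For functions of $y^l$, this is differentiation in $X_l$. Put $w(y)=\prod_sW(t(y_s))$ and $v(y)=w(y)\,\partial\phi(y)$. Then
\begin{equation}\label{eq:v}
\langle P,v(y)\rangle=\sum_s\frac{q_{|s|}(t(y_s))}{\Lambda y_s}\prod_{s'\ne s}W(t(y_{s'})).
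\end{equation}
The function $v$ is $C^1$ and vanishes unless all coordinates are in range. On that region, $\pi_l$ is bounded above and below. The $s$'th term of \eqref{eq:v} is odd in $y_s$ and even in the other coordinates, so the terms are orthogonal for Lebesgue measure. Write $v_l=v(y^l)$ and $w_l=w(y^l)$. This orthogonality and Lemma \ref{lem:poly} give
\[
\E\,v_l\otimes v_l\ge cI,\qquad\|v_l\|^2\le CK,\qquad
\E\,\partial v_l\otimes\partial v_l\le CK^2I,\qquad\|\partial v_l\|^2\le CK^3 .
\]

We use the matrix Chernoff inequality (Tropp, 2012). If $G$ is a sum of independent positive semidefinite $m\times m$ matrices of norm at most $b$, and $a_-I\le\E G\le a_+I$, then
\[
\PP(\lambda_{\min}(G)\le a_-/2)\le me^{-a_-/(8b)},\qquad
\PP(\lambda_{\max}(G)\ge2a_+)\le me^{-a_+/(3b)}.
\]
Apply it to $G=\sum_{l\in\mathcal R}v_l\otimes v_l$ and $G_1=\sum_{l\in\mathcal R}\partial v_l\otimes\partial v_l$. For some $c_1>0$, we get
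\[
\PP(\lambda_{\min}(G)\le2c_1n)\le kd\,e^{-cn/K},\qquad\E\|G_1\|\le CnK^2 .
\]
Let $\chi$ be the piecewise linear function of $\lambda_{\min}(G)$ that is $0$ below $c_1n$ and $1$ above $2c_1n$. Define
\[
u_l=\chi\,w_l\langle v_l,g\rangle,\qquad g=G^{-1}[z].
\]
The field $u$ is bounded and Lipschitz in $(X_l)_{l\in\mathcal R}$, and $\sum_lu_l\,\partial\phi(y^l)=\chi[z]$. As a function of $X_l$, the variable $O$ is constant while $l$ is active, and $u_l$ vanishes when $l$ is inactive. Gaussian integration by parts therefore has no boundary terms, and gives
\[
\E[\chi\,\partial_{[z]}F]=\E[F\,\delta(u)],\qquad\delta(u)=\sum_l\big(u_lN_l/\tau-\partial_{X_l}u_l\big).
\]
The standard bound for the Gaussian divergence is $\E\delta(u)^2\le\tau^{-2}\E|u|^2+\E\sum_{l,m}(\partial_{X_m}u_l)^2$.

Where $\chi>0$, we have $\|g\|\le C\|z\|_2/n$ and $\sum_l\langle v_l,g\rangle^2=\langle g,[z]\rangle\le C\|z\|_2^2/n$. This bounds $|u|^2$. The derivatives falling on $w_lv_l$ contribute at most
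\[
CK^2\|z\|_2^2/n+C\|G_1\|\,\|g\|^2 .
\]
Since $\partial_{X_m}g=-G^{-1}\big(\langle v_m,g\rangle\partial v_m+\langle\partial v_m,g\rangle v_m\big)$, those falling on $g$ contribute at most
\[
\frac Cn\sum_m\Big(K^3\langle v_m,g\rangle^2+K\langle\partial v_m,g\rangle^2\Big)
\le\frac{CK}n\Big(\frac{K^2\|z\|_2^2}n+\|G_1\|\,\|g\|^2\Big).
\]
Those falling on $\chi$ contribute at most $n^C\|z\|_2^2$, and only on an event of probability at most $kd\,e^{-cn/K}$. Hence $\E\delta(u)^2\le CK^2\|z\|_2^2/n\le C|z|_{h_0}^2$.

Now keep $M$ with conditional probability $\chi$, and otherwise replace it by an independent standard normal vector in $E$. The replacement contributes at most $\E(1-\chi)\|[z]\|$ to $|\E\,\partial_{[z]}F|$, which is negligible.
\end{proof}

The next lemma is the induction step. It uses finite differences, because their errors are smaller at high frequencies than those of derivatives.

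\begin{lemma}\label{lem:step}
Let $j<r_0$. Take $r_0$ reservoirs of level $j$ and the reservoir of a set $\mathcal R$ of at least $cn$ sites, all independent. Their sum $(O,M)$ has level $j+1$.
\end{lemma}

\begin{proof}
Write $h=h_j$, which tends to zero, and let $\kappa=(2h)^{-1}1_{[-h,h]}$. It suffices to treat $z=z_\nu e_\nu$ supported in $J_{j+1}$. Fix a smooth even probability density $b$ supported in $J_*\cup(-J_*)$, and put
\[
u(y)=(\kappa*z_\nu)(y_\nu)\prod_{s\ne\nu}b(y_s),\qquad u_l=u/\pi_l .
\]
Since $|\hat\kappa(\omega)|\le1\wedge(h|\omega|)^{-1}$ and $h^{-1}\le K$,
\begin{equation}\label{eq:u}
\|u\|_2\le C\|z\|_2,\qquad\|u\|_2+\|\nabla u\|_2\le C\sqrt n\,|z|_{h_{j+1}} .
\end{equation}

Suppose that $y^l=y$ lies in the support of $u$. Replacing $X_l$ by $X_l\pm h$ leaves $O$ unchanged and adds $[\zeta_\pm(y)]$ to $M$, where
\[
\zeta_\pm(y)=\sum_se_{|s|}1_{(|y_s|,\,|y_s\pm h|]} .
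\]
These functions are supported in $J_j$. The indicator of an interval of length $h$ has Fourier transform at most $h\wedge(2/|\omega|)$ in modulus. Hence, for $v$ supported in the support of $u$,
\begin{equation}\label{eq:zeta}
|\zeta_\pm(y)|_h\le C\alpha,\qquad\Big|\int v(y)\zeta_\pm(y)\,dy\Big|_h\le\frac{C\|v\|_2}{\sqrt n}.
\end{equation}
For the second bound, split each term according to the sign of $y_s$. Each piece is then the convolution of such an indicator with a one-dimensional marginal of $v$.

Translating the Gaussian variable $X_l$ gives
\begin{equation}\label{eq:fd}
\frac1{2h}\E\Big[u_l(y^l)\big\{F(O,M+[\zeta_+(y^l)])-F(O,M+[\zeta_-(y^l)])\big\}\Big]=\E[F(O,M)\,\delta_l],
\end{equation}
where
\[
\delta_l=\frac{e^{-h^2/(2\tau^2)}}{2h}\Big(u_l(y^l-h\one)e^{hN_l/\tau}-u_l(y^l+h\one)e^{-hN_l/\tau}\Big).
\]
The $\delta_l$ are independent and centered. Given $y^l$ in a bounded set, $N_l$ is Gaussian with bounded mean and variance. Therefore $\E\delta_l^2\le C(\|u\|_2^2+\|\nabla u\|_2^2)$. By \eqref{eq:u}, the average over $l\in\mathcal R$ of the right-hand side of \eqref{eq:fd} is at most $C|z|_{h_{j+1}}$ in absolute value.

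By Taylor's formula, the average of the left-hand side equals
\[
\sum_{r=1}^{r_0-1}\frac1{r!}\E\,\nabla^rF(O,M)[A_r]+\mathrm{Rem},\qquad
A_r=\frac1{2h|\mathcal R|}\sum_{l\in\mathcal R}u_l(y^l)\big(\zeta_+^{\otimes r}-\zeta_-^{\otimes r}\big)(y^l).
\]
Condition on the windows of $\mathcal R$ and apply Lemma \ref{lem:tensor}(1) to the reservoirs of level $j$. For any tensor $A$ of order $r\le r_0$ that is determined by these windows, we get $|\E\nabla^rF[A]|\le C\E|A|_h$. This remains true if $M$ is shifted by a vector determined by the windows. The integral form of the remainder thus gives
\[
|\mathrm{Rem}|\le C\alpha^{r_0}\|z\|_2/h\le C\|z\|_2/(hn).
\]
By independence of the windows, and by Lemma \ref{lem:tensor}(2) with \eqref{eq:zeta},
\[
\E|A_r-\E A_r|_h\le\frac{C\alpha^r\|z\|_2}{h\sqrt n}\quad(r\ge1),\qquad
|\E A_r|_h\le\frac{C\alpha^{r-1}\|z\|_2}{h\sqrt n}\quad(r\ge2).
\]
All these errors are at most $C\alpha\|z\|_2/(h\sqrt n)$. This is at most $C|z|_{h_{j+1}}$, because $h_{j+1}\le h/\alpha$.

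The only term left is
\[
\E A_1=\int u(y)\sum_se_{|s|}\operatorname{sgn}(y_s)\,\kappa(\cdot-|y_s|)\,dy=\kappa*\kappa*z ,
\]
where the terms with $s\ne\nu$ vanish because $b$ is even. We conclude that $|\E\,\partial_{[\kappa*\kappa*z]}F|\le C|z|_{h_{j+1}}$.

Finally, $z-\kappa*\kappa*z$ is supported in $J_j$. The inequality $|1-\hat\kappa(\omega)^2|\le C(1\wedge h|\omega|)$ gives $|z-\kappa*\kappa*z|_h\le C|z|_{h_{j+1}}$. This part is therefore handled by any one of the reservoirs of level $j$.
\end{proof}

We now apply the reservoirs. For a site $i\in[k,n-k]$, let $\mathcal A_i$ be the event that $|y^i_s|\in J_*$ for all $s$. Define
\[
\tilde N_i=\big(N_i-\E[N_i\mid\mathcal A_i,\mu,(N_l)_{l\ne i}]\big)1_{\mathcal A_i}.
\]
This variable depends only on $\mu$ and the window of $i$. Given $\mu$ and $(N_l)_{l\ne i}$, it has mean zero and variance at most one.

\begin{proposition}\label{prop:dec}
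Let $i,i'\in[k,n-k]$ with $|i-i'|>k$, and let $F$ be measurable with $|F|\le1$. Then
\[
\big|\E[\tilde N_i\tilde N_{i'}F(S)\mid\mu]\big|\le C/n .
\]
\end{proposition}

\begin{proof}
Remove from our family the sites whose windows meet those of $i$ and $i'$. Split the rest into a bounded number of sets of at least $cn$ sites. Lemmas \ref{lem:base} and \ref{lem:step} then provide $2r_0$ independent reservoirs of level $r_0$. The modifications in Lemma \ref{lem:base} are independent of $\tilde N_i\tilde N_{i'}$, and change the expectation by $O(n^{-2})$.

Condition on all observations outside the windows of the reservoirs, except $X_i$ and $X_{i'}$. Fix a smooth function $\vartheta$ that equals $1$ to the left of $J_*$ and $0$ to its right. On $\mathcal A_i$, we have $\phi(y^i)=\text{const}+[\zeta(X_i)]$, where
\[
\zeta(x)=\sum_se_{|s|}\big(1_{(-\infty,\,|x-X_{i+s}|]}-\vartheta\big).
\]
Let $\mathcal B$ be the set of values of $X_i$ for which $\mathcal A_i$ occurs. It has bounded length. For $x\in\mathcal B$, the function $\zeta(x)$ is supported in $J_*$ and has bounded variation. For $v\in L^2(\mathcal B)$, both $\int v(x)\zeta(x)\,dx$ and its derivative have $L^2$ norm at most $C\|v\|_2$. Since $h_{r_0}=1$, it follows that
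\[
|\zeta(x)|_{h_{r_0}}\le C\alpha,\qquad\Big|\int v\zeta\Big|_{h_{r_0}}\le\frac{C\|v\|_2}{\sqrt n}.
\]

Let $v$ be $\tilde N_i$, viewed as a function of $X_i$, times the density of $X_i$. Then $\int v=0$ and $\|v\|_2\le C$. Let $(O,M)$ be the sum of $r_0$ of our reservoirs. Taylor's formula and both parts of Lemma \ref{lem:tensor} give, for every test function $\Phi$,
\begin{equation}\label{eq:one}
\Big|\int v(x)\,\E\,\Phi(O,M+[\zeta(x)])\,dx\Big|
\le C\sum_{r=1}^{r_0-1}\frac{\alpha^{r-1}}{\sqrt n}+C\alpha^{r_0}\le\frac C{\sqrt n}.
\end{equation}
The left-hand side is an integral against a finite signed measure, so the bound extends to all measurable $\Phi$ with $|\Phi|\le1$.

Since $|i-i'|>k$, the variable $\tilde N_i$ does not depend on $X_{i'}$, and $\tilde N_{i'}$ does not depend on $X_i$. On $\mathcal A_i\cap\mathcal A_{i'}$, the two observations enter $S$ only by adding $\phi(y^i)+\phi(y^{i'})$ to its second part. Apply \eqref{eq:one} to $i'$ with $r_0$ of the reservoirs. The result is a function of the remaining variables that is bounded by $C/\sqrt n$. Applying \eqref{eq:one} to this function, for the site $i$ and with the other $r_0$ reservoirs, completes the proof.
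\end{proof}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
We first approximate the table. In $V_\nu(p)$, replace each in-range term $|y|^p=e^{p\Lambda t(y)}$ by its Taylor polynomial of degree $d$ in $t(y)$. The result is a function of $S$, and its error is at most $np\Lambda2^{-d}e^{2p\Lambda}$.

With probability tending to one, every lag $\nu\le k$ has a difference exceeding $e^{3\Lambda}$, so that $V_\nu(p)\ge e^{3p\Lambda}$ for all $p$. The relative error is then at most $n2^{-d}(1\wedge p\Lambda)$. The error in $\hat H_\nu(p)$ is therefore at most $Cn2^{-d}$, uniformly in $p>0$. Since $U$ is uniform, the probability that this changes any entry of the table is at most $Cn10^{3D}2^{-d}$, which tends to zero. Thus $\T$ equals a function of $(S,U)$ with probability tending to one.

Fix $j>k$. Perturbing the covariances of $(\tau N_l)$ at lag $j$ perturbs $f$ in the direction $\psi_jf$. The score of $(N_l)$ for this perturbation is $\tau^{-2}\sum_iN_iN_{i+j}$. Hence, for $|F|\le1$,
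\begin{equation}\label{eq:psi}
\E[F(\T)\Delta(\psi_j)]=\frac1{\tau^2\sqrt n}\sum_{i=0}^{n-j}\E[F(\T)N_iN_{i+j}].
\end{equation}
We may discard the boundedly many terms near the endpoints.

The variable $N_i-\tilde N_i$ is a conditional expectation of $N_i$, so it is bounded in every $L^q$. Its $L^1$ norm is at most $2\E|N_i|1_{\mathcal A_i^c}$, which tends to zero as $\Lambda\to\infty$, uniformly in $i$ and $n$. Its $L^4$ norm therefore does the same. Given $\mu$, the variables $N_iN_{i+j}-\tilde N_i\tilde N_{i+j}$ are centered and $(j+2k)$-dependent. So replacing $N_iN_{i+j}$ by $\tilde N_i\tilde N_{i+j}$ in \eqref{eq:psi} causes an error that vanishes as $\Lambda\to\infty$, uniformly in $n$ and $F$.

For fixed $\Lambda$, the sum $n^{-1/2}\sum_i\tilde N_i\tilde N_{i+j}$ is bounded in $L^2$. At a cost of $o(1)$, we may thus replace $F(\T)$ by a function of $(S,U)$, and restrict to those $\mu$ that have enough regular sites. Proposition \ref{prop:dec} bounds what remains by $Cn^{-1/2}$. Letting $n\to\infty$ and then $\Lambda\to\infty$ shows that $\mathsf P\Delta(\psi_j)\to0$ in $L^1$, and hence in $L^2$. By Lemmas \ref{lem:toep} and \ref{lem:null},
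\begin{equation}\label{eq:null}
\mathsf P\Delta(g)\to0\ \text{ in }L^2\qquad\text{whenever }g\perp f,g_2,\dots,g_k .
\end{equation}

By \eqref{eq:gnu}, the projection of $\dot\ell$ on the span of $g_2,\dots,g_k$ is $g_*=\sum_\nu(\Omega^{-1}\one)_\nu g_\nu$, and $\|g_*\|^2=I_k(H)$. The constant function is orthogonal to every $g_\nu$, but not to $f$. We can therefore choose a constant $c_*$ such that $\dot\ell-g_*-c_*$ is orthogonal to $f,g_2,\dots,g_k$. Now \eqref{eq:score} and \eqref{eq:null} give
\[
s_n/\sqrt n-\mathsf P\Delta(g_*)\to0\quad\text{in }L^2 .
\]
Hence $\limsup\mathcal I_n/n\le I_k$.

Finally, $\nu^{-2H}V_\nu(2)-V_1(2)=\xi^\top B(a_\nu)\xi+O_{\PP}(1)$ and $\tr(B(a_\nu)\Sigma)=O(1)$. Expanding the logarithm and using Lemma \ref{lem:toep} gives
\[
\sqrt n\big(\hat H_\nu(2)-H\big)=\frac{Q(a_\nu)}{2\log\nu}+o_{\PP}(1)=\Delta(g_\nu)+o_{\PP}(1).
\]
If $D\ge\log n$, the left-hand side is within $o(1)$ of a function of $\T$. Then $\mathsf P\Delta(g_*)-\Delta(g_*)\to0$ in $L^2$, and the remaining assertions follow.
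\end{proof}

\subsection{Above the threshold}

We now regard $V_1$ and $V_2$ as entire functions of a complex power $z$. To recover them from their ratio, we show that they are never very small at the same point. This requires an algebraic lemma. Write $(z)_r=z(z-1)\cdots(z-r+1)$.

\begin{lemma}\label{lem:alg}
There are absolute constants $r_1$ and $C$ such that the following holds for all large $\Theta$. Suppose that $|z|\le\Theta$ and $|\im z|\ge1/\Theta$. Suppose that the real numbers $\eta_1,\dots,\eta_4$ satisfy $1/\Theta\le|\eta_s|\le\Theta$ and are at least $1/\Theta$ apart. Then, for all $\vartheta\in\mathbb C^4$,
\[
\max_{2\le r\le r_1}\Big|\re\Big((z)_r\sum_s\vartheta_s\eta_s^r\Big)\Big|\ge\Theta^{-C}|\vartheta| .
\]
\end{lemma}

\begin{proof}
The real parts in question are polynomials in the real coordinates of $(z,\vartheta,\eta)$. By Hilbert's basis theorem, there is $r_1$ such that their vanishing for $2\le r\le r_1$ implies their vanishing for all $r\ge2$. In that case the function
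\[
\sum_s\big(\vartheta_s(1+\eta_sw)^z+\bar\vartheta_s(1+\eta_sw)^{\bar z}\big)
\]
is affine near $w=0$, and hence on the upper half-plane.

All terms other than the $s$'th continue analytically across $w=-1/\eta_s$. So $\vartheta_su^z+\bar\vartheta_su^{\bar z}$ extends analytically from $u>0$ to $u=0$. Since $z$ is not real, this function has zeros accumulating at $0$, which forces $\vartheta_s=0$.

The minimum of the left-hand side over the compact set of admissible $(z,\eta)$ and unit vectors $\vartheta$ is therefore positive. It is a semialgebraic function of $\Theta$. Its reciprocal thus grows at most polynomially (Bochnak et al., 1998, Section 2.6).
\end{proof}

Put $R=nL^4$. Let $\mathcal X$ be the set of increment vectors $x\in\R^n$ with the following properties.
\begin{itemize}
\item[(G1)] We have $\max|x_i|\le L$ and $\sum x_i^2\ge n/2$. Moreover, $|\sum m_ix_i|\ge n^{-5}$ for every nonzero integer vector $m$ with $\sum|m_i|\le4$.
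\item[(G2)] The two largest of the $|x_i|$ differ by at least $1/L$.
\item[(G3)] We have $|V_1(z)|+|V_2(z)|\ge e^{-9RL}$ for all $|z|\le R$.
\end{itemize}
Under (G1), all the numbers $\log|x_i|$ and $\log|x_i+x_{i+1}|$ lie in $[-5L,5L]$. In particular, $|V_\nu(z)|\le ne^{5L|z|}$ for $\nu=1,2$.

\begin{lemma}\label{lem:good}
We have $\PP(\xi\in\mathcal X)\to1$.
\end{lemma}

\begin{proof}
The first two requirements in (G1) are standard. For the third, there are $O(n^4)$ vectors $m$, and by \eqref{eq:dec} each sum has variance at least $\tau^2$. A union bound applies.

For (G2), the correlations $\rho_j$ of $\xi$ satisfy $\sum_{j\in\mathbb Z}|\rho_j|\le2$ and $|\rho_j|\le1/2$ for $j\ne0$. Choose $u$ with $n\PP(|\xi_1|>u)=\log L$. By Hermite expansion, the number of exceedances of $u$ has variance at most twice its mean. So $\max|\xi_i|>u$ with probability tending to one. For $i\ne j$, the bivariate normal density gives
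\[
\PP\big(|\xi_i|>u,\ \big||\xi_i|-|\xi_j|\big|\le1/L\big)\le\frac C{Lu}\exp\Big(-\frac{u^2}{1+|\rho_{i-j}|}\Big).
\]
The pairs with $|\rho_{i-j}|\le1/L$ contribute $O(u(\log L)^2/L)=o(1)$ in total. There are at most $2nL$ other pairs, and each contributes at most $n^{-4/3+o(1)}$.

For (G3), we may assume (G1). If $|\im z|\le1/(5L)$, all terms of $V_1(z)$ have argument in $[-1,1]$, so $|V_1(z)|\ge e^{-5RL}$.

Now fix $z$ with $|z|\le R$ and $|\im z|\ge1/(5L)$. Consider the $4r_1+1$ sites $l=5,10,15,\dots$. Let $\mathcal E$ be the event that, at each of them, the four neighbours $X_{l\pm1},X_{l\pm2}$ are at least $1/n$ apart and are at distance between $1/n$ and $n$ from $X_l$. This event does not depend on $z$, and $\PP(\mathcal E)\to1$.

Condition on $\mu$ and on all other observations. The Fourier transform of the law of $(V_1(z),V_2(z))\in\mathbb C^2$, restricted to $\mathcal E$, is then a unimodular factor times a product of $4r_1+1$ integrals of the form
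\[
\int_{\mathcal J}e^{\mathrm{i}\psi(x)}p(x)\,dx,\qquad\psi(x)=\re\sum_{s=\pm1,\pm2}\theta_{|s|}|y_s|^z,\qquad y_s=x-X_{l+s}.
\]
Here $p$ is a normal density with variance $\tau^2$, and $\mathcal J$ is the set where all $|y_s|$ lie in $[1/n,n]$. We have $\psi^{(r)}(x)=\re((z)_r\sum_s\vartheta_sy_s^{-r})$, where $\vartheta_s=\theta_{|s|}|y_s|^z$, and $|\vartheta|\ge e^{-RL}|\theta|$.

Apply Lemma \ref{lem:alg} with $\Theta=n^4$. At each $x_0\in\mathcal J$, some derivative of order $2\le r\le r_1$ is at least $n^{-C}|\vartheta(x_0)|$ in absolute value. Within distance $n^{-3}$ of $x_0$, the next derivative is at most $n^C|\vartheta(x_0)|$. So $\mathcal J$ splits into at most $n^C$ intervals, on each of which a single derivative is at least $n^{-C}e^{-RL}|\theta|$ in absolute value.

Van der Corput's lemma (Stein, 1993, Chapter VIII) states that if $|\psi^{(r)}|\ge a$ on an interval and $r\ge2$, then the integral over that interval is at most $C_ra^{-1/r}(\|p\|_\infty+\|p'\|_1)$. Each of our integrals is therefore at most $1\wedge n^C(e^{-RL}|\theta|)^{-1/r_1}$. Fourier inversion in $\R^4$ shows that the restricted law has a density bounded by $e^{5RL}$.

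With $\delta=e^{-9RL}$, it follows that $\PP(\mathcal E,\ |V_1(z)|+|V_2(z)|\le2\delta)\le C\delta^4e^{5RL}$. Under (G1), $|V_1|+|V_2|$ has Lipschitz constant at most $e^{6RL}$ on the disc. A union bound over a net of $CR^2\delta^{-2}e^{12RL}$ points gives a probability of at most $CR^2e^{-RL}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
For each value of the table, let $\hat\xi$ be a vector in $\mathcal X$ that produces this value for some offset $U$. If there is none, put $\hat\xi=0$. By Lemma \ref{lem:good}, it suffices to compare two vectors $x,\tilde x\in\mathcal X$ that produce the same table. Let $V_\nu$ and $\tilde V_\nu$ be their power variations, and put $\Psi=V_1\tilde V_2-V_2\tilde V_1$.

\emph{Step 1: continuation to a large disc.} At the tabulated powers in $[1,2]$, the two signatures differ by at most $2\cdot10^{-D}$. Since $|\Psi'|\le n^C$ there, $|\Psi|\le n^C10^{-D}$ on all of $[1,2]$. Also $|\Psi|\le e^{CRL}$ for $|z|\le2R$. In the disc of radius $2R$, the slit $[1,2]$ has harmonic measure at least $c/\log R$ from every point with $|z|\le R$. Since $D\ge cRL^3$, the two-constants theorem gives
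\[
|\Psi(z)|\le e^{-cD/L+CRL}\le e^{-cRL^2},\qquad|z|\le R .
\]

\emph{Step 2: a common factor.} Put $|V|^2=|V_1|^2+|V_2|^2$ and $q_0=(\tilde V_1\overline{V_1}+\tilde V_2\overline{V_2})/|V|^2$. Then
\[
\tilde V_1-q_0V_1=-\frac{\overline{V_2}\,\Psi}{|V|^2},\qquad
\tilde V_2-q_0V_2=\frac{\overline{V_1}\,\Psi}{|V|^2},\qquad
\bar\partial q_0=\sum_{\nu=1}^2\frac{(\tilde V_\nu-q_0V_\nu)\overline{V_\nu'}}{|V|^2}.
\]
By (G3), all three are at most $e^{-cRL^2}$ for $|z|\le R$. Let $q$ be the Cauchy integral of $q_0$ over the circle $|z|=R$. It is holomorphic, and the Cauchy--Pompeiu formula gives $|q-q_0|\le2R\sup|\bar\partial q_0|$. Hence
\begin{equation}\label{eq:factor}
|\tilde V_\nu-qV_\nu|\le e^{-cRL^2},\qquad|z|<R,\quad\nu=1,2 .
\end{equation}
Since both vectors satisfy (G3), it follows that $e^{-CRL}\le|q|\le e^{CRL}$ on this disc.

\emph{Step 3: the factor is an exponential.} Put $\gamma=\log(\max|\tilde x_i|/\max|x_i|)$, so that $|\gamma|\le\log(2L)$. For real $p\in[R/8,R/4]$, (G1) and (G2) give $V_1(p)=\max|x_i|^p(1+O(ne^{-p/L^2}))$, and likewise for $\tilde V_1$. On this segment, therefore, $q(p)e^{-\gamma p}=1+O(e^{-cnL^2})$.

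Let $\varphi$ be the holomorphic logarithm of $q(z)e^{-\gamma z}$ that is small on the segment. We have $|\re\varphi|\le CRL$, so the Borel--Carath\'eodory inequality gives $|\varphi|\le CRL$ for $|z|\le R/2$. In this smaller disc, the segment has harmonic measure at least $c$ from every point with $|z|\le1$. The two-constants theorem gives $|\varphi|\le e^{-cnL^2}$ there. By \eqref{eq:factor},
\begin{equation}\label{eq:close}
|e^{-\gamma z}\tilde V_\nu(z)-V_\nu(z)|\le e^{-cnL^2},\qquad|z|\le1,\quad\nu=1,2 .
\end{equation}

\emph{Step 4: the absolute values.} Put $x^*=e^{-\gamma}\tilde x$ and fix $\nu\in\{1,2\}$. Let $b_j$ and $b_j^*$ be the logarithms of the absolute lag-$\nu$ differences for $x$ and $x^*$. By \eqref{eq:close} and Cauchy's estimate, their power sums of any order up to $2n$ differ by at most $(2n)!\,e^{-cnL^2}$. The polynomial $\prod_j(t-b_j)^2$ vanishes at every $b_j$, and its coefficients have absolute sum at most $(1+5L)^{2n}$. Consequently,
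\[
\sum_i\prod_j(b_i^*-b_j)^2\le e^{-cnL^2}.
\]
So every $b_i^*$ is within $e^{-cL^2}$ of some $b_j$. With $\eta=e^{-cL^2}$ for a smaller $c$, every $|x_i^*|$ is within $\eta$ of some $|x_j|$, and every $|x_i^*+x_{i+1}^*|$ is within $\eta$ of some $|x_j+x_{j+1}|$.

\emph{Step 5: order and signs.} By (G1), the numbers $|x_i^*|$ are at least $n^{-5}/(2L)$ apart. There are therefore a permutation $\pi$ and signs $\epsilon_i$ with $|x_i^*-\epsilon_ix_{\pi(i)}|\le\eta$. For each $i<n$, there are then an index $j$ and a sign such that
\[
\big|\epsilon_ix_{\pi(i)}+\epsilon_{i+1}x_{\pi(i+1)}\pm(x_j+x_{j+1})\big|\le3\eta<n^{-5}.
\]
By (G1), this integer combination must be trivial. Thus $\{\pi(i),\pi(i+1)\}=\{j,j+1\}$ and $\epsilon_i=\epsilon_{i+1}$. All the signs agree, and $\pi$ is either the identity or the reversal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Let $a$ be an even trigonometric polynomial with $\int af=0$. Then $\tr(B(a)\Sigma)=O(1)$, and Lemma \ref{lem:toep} gives
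\[
\Delta(2af)=\sqrt n\,\frac{\xi^\top B(a)\xi}{\xi^\top\xi}+o_{\PP}(1).
\]
The ratio is invariant under scaling and reversal. By Theorem \ref{thm:rec}, the right-hand side is within $o_{\PP}(1)$ of a function of $\T$. The functions $2af$ of this kind are dense in the orthogonal complement of the constants. Hence $\mathsf P\Delta(g)-\Delta(g)\to0$ in $L^2$ for every $g\perp1$. Take $g$ to be $\dot\ell$ minus its mean, and apply \eqref{eq:score} and Lemma \ref{lem:toep}.
\end{proof}

\subsection{The remaining statements}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Let $\varpi$ be a smooth probability density with compact support in $(H-\delta,H+\delta)$ and $\int\varpi'^2/\varpi<\infty$. The van Trees inequality (Gill and Levit, 1995) bounds the $\varpi$-average of the mean squared error from below by
\[
\Big(\int\mathcal I_n\varpi+\int\varpi'^2/\varpi\Big)^{-1}.
\]
By Lemma \ref{lem:toep}, $\mathcal I_n/n$ is locally uniformly bounded. Theorem \ref{thm:main}(1) and Fatou's lemma show that the lower limit in the corollary is at least $(\int I_k\varpi)^{-1}$. Now let $\delta\downarrow0$ and use the continuity of $I_k$.
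\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
Write $f=|1-e^{\mathrm{i}\lambda}|^2(c_H|\lambda|^{-1-2H}+\varrho_H(\lambda))$. The function $\varrho_H$ is $c_H(2\pi)^{-1-2H}$ times a sum of two Hurwitz zeta functions evaluated at $1+2H$. Since $c_H\sim\pi H$, the pole cancels. Thus $\varrho_H$ is smooth up to $H=0$, with $\varrho_0=1/2$.

It follows that $f\to1-\cos\lambda$ boundedly, and that $a_\nu f\to\cos\lambda-\cos\nu\lambda$. So $\Omega_{\nu\nu'}\to(1+1_{\{\nu=\nu'\}})/(4\log\nu\log\nu')$. Inverting this matrix gives the limit of $I_k$.

Next, $\dot\ell=w/H+O(1+|\log|\lambda||)$ uniformly for small $H$, where
\[
w(\lambda)=\frac{c_H|\lambda|^{-1-2H}}{c_H|\lambda|^{-1-2H}+\varrho_H(\lambda)}.
\]
For $u>0$ we have $w(Hu)\to(1+u/2\pi)^{-1}$, and $w(Hu)\le C/(1+u)$ for $u\le\pi/H$. Dominated convergence gives $\|w\|^2\sim H$, while $\langle w,1\rangle=O(H\log(1/H))$. Therefore $HI_\infty(H)\to1$.
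\end{proof}

\subsection*{Additional reference}
{\small Johnson, O. and A. Barron (2004). Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields} 129, 391--409.}

\end{document}
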